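\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Exact Local Regret for Non-convex Online Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A forecaster is calibrated, in the sense of Aydore, Zhu and Foster, if moving all of its parameter vectors by one vector of length $\delta$ would not have lowered its loss. For non-convex losses, the known efficient algorithms control a linearization of this property, which leaves a regret of order $\delta^2T$ after $T$ rounds. We remove the linearization. For arbitrary bounded losses on $\R^d$ and any base forecaster, our algorithm has regret $O(\sqrt T)$ against all shifts of length at most $\delta$. It also has regret $O(\sqrt T)$ against the base forecaster perturbed by Gaussian noise of standard deviation $\delta(d^{\eta}+\operatorname{polylog}(dT))$. It runs in polynomial time for every fixed $\eta>0$. For $\beta$-smooth losses, a lower bound then locates the price of efficient calibration at $d^{1\pm o(1)}\beta\delta^2$ per round: a price of $d^{1+\eta}\beta\delta^2$, up to logarithms, is attainable in polynomial time, whereas $d^{1-\eta}\beta\delta^2$ requires $\exp(\Omega(d^\eta))$ queries. The algorithm applies momentum to derivatives of many orders, and plays noise whose cumulants are given by the momentum.
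\end{abstract}

\section{Introduction}

We ask whether a non-convex forecasting model can be calibrated efficiently while its environment changes. Suppose that the model is run with parameters $x_1,\dots,x_T\in\R^d$ and meets losses $f_1,\dots,f_T$. Inspired by Foster and Vohra \cite{FV}, Aydore, Zhu and Foster \cite{AZF} call the run calibrated if no small common correction would have helped. With corrections ranging over a ball, the requirement is
\begin{equation}\label{eq:goal}
\sup_{|u|\le\delta}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(x_t+u)\big)=o(T).
\end{equation}
This suits concept drift, because every parameter vector is scored on the round in which it was used. The dynamic local regret of \cite{AZF} is obtained from \eqref{eq:goal} by keeping the first Taylor term. For $\beta$-smooth losses the discarded terms can add up to order $\beta\delta^2T$, so a small dynamic local regret does not give \eqref{eq:goal}.

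There is reason to expect \eqref{eq:goal} to be intractable. The supremum is itself a non-convex problem, and already fourth-order local minimality is NP-hard \cite{AG}. One can satisfy \eqref{eq:goal} by burying the parameters in enormous noise, but the forecasts are then worthless. The real question is how much loss an efficient forecaster must give up in order to be calibrated. We answer it up to a factor $d^{o(1)}$ and logarithms.

\medskip\noindent
\textbf{Related Work:} Hazan, Singh and Zhang \cite{HSZ} introduced local regret, and \cite{ADF,AZF} gave its dynamic form. The same first-order condition is now studied as gradient equilibrium. Gradient descent attains it when negative gradients point back toward the origin \cite{AJT}, as does momentum \cite{RZT}, and it is equivalent to Blackwell approachability \cite{LHJT}. Calibrating a base forecaster without hurting its loss is in the spirit of calibeating \cite{FH}, which concerns proper scoring rules.

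The closest work is that of Cai, Daskalakis, Luo, Wei and Zheng \cite{Cai}. For non-convex losses they obtain $\sqrt T$ regret against any finite family of deviations, in time proportional to its size. For a net of the ball in \eqref{eq:goal} this time is exponential in $d$. Their efficient algorithms for shifts stop at an error of order $\delta^2$ per round, and the guarantees of Ahunbay \cite{Ah} are also of first order. On constrained domains, \cite{Cai} proves NP-hardness below that accuracy for certain families of local deviations. We work on $\R^d$, as \cite{AZF} does.

Several of our tools are borrowed. Learning a mixture of deviations and playing a distribution that is nearly invariant under it goes back to \cite{SL,GGM}. Our update is a discounted form of Blackwell's rule \cite{Bl}, with projection as in regret matching$^+$ \cite{Ta}. Zhang and Cutkosky \cite{ZC} scale a step by an exponential variable to make its linearization exact; their identity is the first-order case of Lemma~\ref{lem:key}. Relaxing moments by matrix inequalities is standard \cite{La}. Producing cumulants by a polynomial of a Gaussian is the idea of Cornish and Fisher \cite{CF}, developed in several dimensions by Davie \cite{Da}. We analyze it through the cumulant expansion of Nourdin and Peccati \cite{NP} and a tensor norm inequality of the kind used in \cite{DNY}. The lower bound hides a random direction, as in \cite{NY}.

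\medskip\noindent
\textbf{Our Contributions:}
\begin{itemize}
\item We give a polynomial-time algorithm for the exact requirement \eqref{eq:goal} that also competes with any base forecaster perturbed by noise (Theorem~\ref{thm:upper}). The regret is $O(\sqrt T)$, the guarantee extends to sliding windows, and the losses need only be bounded.
\item We prove that the noise cannot be reduced much further, whatever the algorithm (Theorem~\ref{thm:lower}). The two results identify $d\beta\delta^2$ as the threshold price (Corollary~\ref{cor:threshold}).
\item We show how to round relaxed moments with negligible error. They need not belong to any distribution of shifts. Once Gaussian noise is added, they are nevertheless the cumulants of a distribution that can be sampled (Lemmas~\ref{lem:cum} and~\ref{lem:key}).
\end{itemize}

\section{Setting}

In round $t$ a base forecaster, for instance online SGD, proposes $y_t\in\R^d$. The learner sees $y_t$ and draws $x_t\in\R^d$. It then receives a measurable loss $f_t:\R^d\to[-M,M]$, which it may evaluate at any points. Both $y_t$ and $f_t$ may depend on everything in earlier rounds, but they are independent of the learner's coins in round $t$. We write $\E_t$ for the expectation over those coins.

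Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, and $Z,Z',Z''$ are independent standard Gaussian vectors. Put $f^\sigma(y)=\E f(y+\sigma Z)$. Fix a window $w\ge1$ and a weight $\alpha\in(0,1]$, and let
\[
W=\sum_{i=0}^{w-1}\alpha^i,\qquad
\mathcal A_t[a_s]=\frac1W\sum_{i=0}^{w-1}\alpha^i a_{t-i},\qquad a_s=0\text{ for }s\le0 .
\]
Running time counts real arithmetic operations, eigendecompositions, Gaussian and exponential draws, and evaluations of losses.

\subsection{Dynamic Local Regret}

\begin{defn}[\cite{AZF}]
The dynamic local regret is $DLR_w(T)=\sum_{t=1}^T\big|\mathcal A_t[\nabla f_s(x_s)]\big|^2$.
\end{defn}

\subsection{Proposed Exact Local Regret}

\begin{defn}
Let $h_t(u)=\E_t f_t(x_t+u)$. The \emph{shift regret} and the \emph{excess loss} of the window ending at $t$ are
\[
SR_t=\sup_{|u|\le\delta}\mathcal A_t[h_s(0)-h_s(u)],\qquad
EX_t=\mathcal A_t[h_s(0)-f_s^\sigma(y_s)].
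\]
The \emph{realized shift regret} and the \emph{price} are
\[
\widehat{SR}_t=\sup_{|u|\le\delta}\mathcal A_t[f_s(x_s)-f_s(x_s+u)],\qquad
P_t=\mathcal A_t[f_s(x_s)-f_s(y_s)].
\]
\end{defn}
For $w=T$ and $\alpha=1$, the left side of \eqref{eq:goal} is $T\,\widehat{SR}_T$.

\medskip\noindent
\textbf{Motivation via Toy Examples.} Let $d=1$, $\delta\le1$ and $t\ge w$.

\emph{Gradients do not suffice.} If $f_t(x)=\cos x$ and $x_t=0$, then $DLR_w(T)=0$ but $SR_t=1-\cos\delta$.

\emph{Randomization is necessary.} Against a deterministic learner, take $f_t(x)=\sin(x-x_t)$. Then $SR_t=\sin\delta$ and $DLR_w(T)\ge T-w+1$. These losses are $1$-bounded, $1$-Lipschitz and $1$-smooth. So Theorem~3.4 of \cite{AZF}, which with exact gradients would give $DLR_w(T)\le 8T/W$, does not hold as stated. We do not use it, and Theorem~\ref{thm:upper}(c) recovers its rate.

\emph{The loss must be controlled too.} Playing $x_t=SZ$ with fresh noise gives $SR_t\le M\delta/S$ for any losses. For large $S$ this learner is calibrated and useless.

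\subsection{Time-Smoothed Cumulant Descent}\label{sec:alg}

Choose a noise level $\sigma$ such that
\begin{equation}\label{eq:Lambda}
\Lambda:=\sigma/\delta\ \ge\ 6\log^6(18000\,dW).
\end{equation}
For the algorithm and the lemmas we rescale so that $M=1$ and $\sigma=\sqrt2$. Shifts then have length at most $r=\sqrt2/\Lambda$. Let $R=(\Lambda/6)^{1/3}$, and let $K$ be the least integer $K\ge5$ with $R^K\ge6400\,dW$. Since $R\ge e$, we have $K\le\log(18000\,dW)$. Hence
\begin{equation}\label{eq:par}
R\ge K^2,\qquad Rr\le\frac1{4R^2}\le\frac1{20K^3},\qquad
\eps:=4\sqrt d\,R^{-K/2}\le\frac1{20\sqrt W}.
\end{equation}

Let $\mathcal H$ be the space of tuples $\theta=(\theta_1,\dots,\theta_K)$, where $\theta_k$ is a symmetric tensor of order $k$ on $\R^d$. It has inner product $\ip{\theta,\theta'}=\sum_k\ip{\theta_k,\theta'_k}/k!$ and norm $\|\cdot\|$. A shift $u$ is represented by $\mu(u)=(u^{\otimes k})_{k=1}^K$.

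We replace the cone generated by these tuples with a larger, tractable one. For a tensor $A$, let $Q_\theta(A)=\ip{A,(\theta_2\otimes I\otimes\dots\otimes I)A}$. Let $\mathcal K$ be the set of $\theta\in\mathcal H$ such that $\theta_2\succeq0$ and
\begin{equation}\label{eq:cone}
2\ip{\theta_k,A\otimes A'}\le r^{k-2}\big(Q_\theta(A)+Q_\theta(A')\big)
\end{equation}
for $3\le k\le K$ and all tensors $A,A'$ of positive orders summing to $k$. This is a closed convex cone defined by at most $K^2$ linear matrix inequalities. Put $\mathcal C=[0,\infty)\times\mathcal K\subset\R\times\mathcal H$.

Write $A[B]$ for the tensor $A$ with the matrix $B$ applied to every index. Given $\theta\in\mathcal K$, draw an exponential variable $s$ of mean one and set
\begin{equation}\label{eq:noise}
B_s=(I+s\theta_2/2)^{1/2},\qquad \xi_\theta=s\theta_1+B_s\big(X_s(Z)+Z'\big).
\end{equation}
Here $X_s$ is the polynomial map, supplied by Lemma~\ref{lem:cum}, for which $X_s(Z)$ has mean $0$, covariance $I$, and $k$th cumulant $s\,\theta_k[B_s^{-1}]$ for $3\le k\le K$. Given $s$, the first $K$ cumulants of $\xi_\theta$ are therefore those of $\sigma Z$ plus $s\theta$. If $\theta$ were a mixture of tuples $\mu(u)$, a Poisson random walk with those jumps, started from $\sigma Z$ and run for time $s$, would have the same cumulants. The noise \eqref{eq:noise} imitates this walk even when no such walk exists.

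\begin{algorithm}[H]
\caption{Time-Smoothed Cumulant Descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $W,\delta,\sigma$ satisfying \eqref{eq:Lambda}. Set $q_1=0\in\mathcal C$.
\FOR{$t=1,\dots,T$}
\STATE Write $q_t=(\lambda,\phi)$ and set $\theta=\phi/(1+\lambda)$. Play $x_t=y_t+\xi_\theta$.
\STATE Let $e_t=h_t(0)-f_t^\sigma(y_t)$, $g_t=(\nabla^kh_t(0))_{k=1}^K$ and $v_t=(e_t,-g_t)$. From values of $f_t$, form $\hat v_t$ with $\E_t\hat v_t=v_t$ and $\E_t\|\hat v_t-v_t\|^2\le1$.
\STATE Let $q_{t+1}\in\mathcal C$ be within $1/(100\sqrt W)$ of the projection of $(1-1/W)q_t+\hat v_t$ onto $\mathcal C$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{AZF}, each loss is differentiated around the parameters of its own round, and the results are smoothed exponentially over time.

\section{Main Theoretical Results}

We begin by showing that, after Gaussian smoothing, the first $K$ derivatives determine the effect of every shift.

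\begin{lemma}\label{lem:taylor}
Let $|f|\le1$, and let $\xi=\xi'+Z''$ with $Z''$ independent of $\xi'$. Put $h(u)=\E f(\xi+u)$ and $g=(\nabla^kh(0))_{k=1}^K$. Then $\sum_{k\ge0}|\nabla^kh(0)|^2/k!\le1$. For $|u|\le r$,
\[
\mu(u)\in\mathcal K,\qquad\|\mu(u)\|\le\sqrt2\,r,\qquad|h(u)-h(0)-\ip{\mu(u),g}|\le r^{K+1}.
\]
\end{lemma}

A tensor $A$ of order at least two becomes a matrix when its indices are split into two nonempty groups. Let $\|A\|_*$ be the largest operator norm of these matrices. The hypothesis of the next lemma does not involve $d$, which is why $\sigma$ can be so close to $\delta$.

\begin{lemma}\label{lem:cum}
Let $b_3,\dots,b_K$ be symmetric tensors of orders $3,\dots,K$ with $\sum_kR^{k-2}\|b_k\|_*<1/(32K^3)$. There is a polynomial map $X:\R^d\to\R^d$ of degree less than $K$ such that $X(Z)$ has mean $0$, covariance $I$, and $k$th cumulant $k!\,b_k$ for $3\le k\le K$.
\end{lemma}

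The central step is that the excess loss of $\xi_\theta$ is almost exactly the inner product of $\theta$ with the derivatives, for every loss at once.

\begin{lemma}\label{lem:key}
For each $\theta\in\mathcal K$ the noise $\xi=\xi_\theta$ is well defined and has the form required in Lemma~\ref{lem:taylor}. For every measurable $|f|\le1$, with $h$ and $g$ as in that lemma,
\begin{equation}\label{eq:key}
|h(0)-f^\sigma(0)-\ip{\theta,g}|\le\eps(1+\|\theta\|).
\end{equation}
\end{lemma}

Section~\ref{app:comp} gives an efficient approximate sampler for $\xi_\theta$ that has the same form and also satisfies \eqref{eq:key}. Algorithm~\ref{alg} uses this sampler, and $h_t$ refers to the distribution actually played.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:Lambda}. Algorithm~\ref{alg} takes expected time $(\Lambda dW)^{O(1+\log d/\log\Lambda)}$ per round. For every base forecaster, all measurable losses bounded by $M$, and every $t$, the following hold.
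\begin{enumerate}
\item[(a)] $\displaystyle\|SR_t\|_{L^2}\le\frac{23M\delta}{\sigma\sqrt W}$ \ and \ $\displaystyle\|(EX_t)_+\|_{L^2}\le\frac{11M}{\sqrt W}$.
\item[(b)] If the losses are $L$-Lipschitz, then $\displaystyle\|\widehat{SR}_t\|_{L^2}\le\frac{23M\delta/\sigma+CL\delta\sqrt d}{\sqrt W}$ for an absolute constant $C$.
\item[(c)] If they are also $\beta$-smooth, then
\[
\Big\|\big(P_t-\tfrac12d\beta\sigma^2\big)_+\Big\|_{L^2}\le\frac{12M}{\sqrt W},\qquad
\E\,DLR_w(T)\le\Big(\frac{16M}\sigma+L\Big)^2\frac TW .
\]
\end{enumerate}
\end{thm}

With $w=T$ and $\alpha=1$, parts (a) and (b) are cumulative regrets of order $\sqrt T$. The exponent in (b) cannot be improved. For $f_t(x)=\sin(x+\omega_t)$ with independent uniform phases, the gains from a fixed shift are i.i.d.\ and symmetric, whatever the learner does.

The price in (c) contains a factor $d$, because the noise has length $\sigma\sqrt d$ while the shifts have length $\delta$. This factor is unavoidable, even for a loss that never changes.

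\begin{thm}\label{thm:lower}
Let $\rho\ge\beta\delta^2$ and $y_t=0$. Consider any randomized learner that accesses the loss through its values and derivatives at queried points. Suppose that it plays or queries at most
\[
\frac1{200}\exp\Big(\frac{d\beta\delta^2}{2\cdot10^5\,\rho}\Big)
\]
points in total. There is a $\beta$-smooth, $\sqrt{\beta\rho}$-Lipschitz function $f$ with $|f|\le6\rho$ such that, when $f_t=f$ for all $t$, with probability at least $0.99$ every $t\in[w,T]$ satisfies
\[
P_t>2\rho\qquad\text{or}\qquad\widehat{SR}_t\ge\beta\delta^2/160 .
\]
\end{thm}

\begin{cor}[The price of calibration]\label{cor:threshold}
Fix $\eta\in(0,1]$, and consider bounded, Lipschitz, $\beta$-smooth losses.
\begin{enumerate}
\item[(i)] In expected time $(2dW)^{O(1/\eta)}$ per round, one can attain expected realized shift regret $O((M+L\delta\sqrt d)/\sqrt W)$ at expected price at most
\[
\big(d^{\eta}+O(\log^{12}(2dW))\big)\,d\beta\delta^2+12M/\sqrt W .
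\]
\item[(ii)] To guarantee $\widehat{SR}_t<\beta\delta^2/160$ and $P_t\le d^{1-\eta}\beta\delta^2$ with probability $1/2$, on even one full window, a learner needs $\exp(\Omega(d^\eta))$ plays and queries.
\end{enumerate}
\end{cor}

For (i), take $\Lambda^2=d^\eta+36\log^{12}(18000\,dW)$ in Theorem~\ref{thm:upper}. For (ii), take $\rho=d^{1-\eta}\beta\delta^2$ in Theorem~\ref{thm:lower}. Equality in \eqref{eq:Lambda} removes the term $d^\eta$ from (i), in quasi-polynomial time. The lemmas and theorems are proved in Sections~\ref{app:taylor}--\ref{app:comp}.

\section{Consequences for Forecasting}

\textbf{Quantile losses.} The experiments in \cite{AZF} train a recurrent network with a quantile loss, which is not smooth. Theorem~\ref{thm:upper}(a) applies as soon as outcomes and forecasts are clipped to a bounded range. It makes no assumption on the architecture.

\medskip\noindent
\textbf{Seasonal corrections.} Suppose that a feature $c_t\in\R^m$ with $|c_t|=1$, such as an indicator of the month, is seen before round $t$. Apply the theorem in dimension $dm$ to the losses $U\mapsto f_t(y_t+Uc_t)$, with base point $0$. The same guarantees then hold against all corrections $x_t\mapsto x_t+Uc_t$ with $|U|\le\delta$.

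\medskip\noindent
\textbf{Interacting forecasters.} Let every player in an unconstrained game with bounded Lipschitz losses run Algorithm~\ref{alg} with $w=T$ and $\alpha=1$. Under the empirical distribution of play, each player's best shift gains $O((M+L\delta\sqrt d)/\sqrt T)$ in expectation. Reverting to the noisy base forecaster gains $O(M/\sqrt T)$. For these deviations, the $\Phi$-equilibria of \cite{Cai} can thus be learned to any inverse polynomial accuracy in polynomial time, with no floor at $\delta^2$.

\section{Conclusion}

The calibration property behind dynamic local regret can be attained without linearization, and its price has exponent one in the dimension. The result is about complexity: the algorithm evaluates each loss many times, and its running time has degree $O(1/\eta)$. We leave open whether the price $O(d\beta\delta^2)$ itself is attainable in polynomial time. We also make no claim about shifts that are projected onto a constraint set.

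\appendix

\section{Proof of Lemma \ref{lem:taylor}}\label{app:taylor}

Define the Hermite tensors by $e^{\ip{u,z}-|u|^2/2}=\sum_j\ip{H_j(z),u^{\otimes j}}/j!$. Write $A\cdot H_j$ for contraction over the last $j$ indices of $A$, and $A_i$ for the slice of $A$ with first index $i$. We use the following standard facts \cite[Ch.~2]{NPbook}. Let $A,A'$ be symmetric of orders $a,c$, and let $\psi$ be smooth with derivatives of polynomial growth. Under the Gaussian measure, terms of different degrees are orthogonal, and
\begin{gather}
\E(A\cdot H_a)^2=a!\,|A|^2,\qquad\|A\cdot H_a\|_{L^p}\le(p-1)^{a/2}\sqrt{a!}\,|A|\quad(p\ge2),\label{eq:H1}\\
\partial_i(A\cdot H_a)=aA_i\cdot H_{a-1},\qquad
\E[(A\cdot H_a)\psi]=\sum_i\E[(A_i\cdot H_{a-1})\partial_i\psi]\quad(a\ge1),\label{eq:H2}\\
(A\cdot H_a)(A'\cdot H_c)=\sum_{l\ge0}l!\binom al\binom cl(A\otimes_lA')\cdot H_{a+c-2l}.\label{eq:H3}
\end{gather}
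Here $\otimes_l$ contracts $l$ pairs of indices.

\begin{proof}
Let $F(z)=\E f(\xi'+z)$. Then
\[
h(u)=\E\big[F(Z)e^{\ip{u,Z}-|u|^2/2}\big]=\sum_{k\ge0}\ip{\E[FH_k],u^{\otimes k}}/k! .
\]
So $\nabla^kh(0)=\E[FH_k]$, and Bessel's inequality gives the first claim. By Cauchy--Schwarz, the terms with $k>K$ sum to at most $(\sum_{k>K}r^{2k}/k!)^{1/2}\le r^{K+1}$ in absolute value. Also $\|\mu(u)\|^2\le e^{r^2}-1\le2r^2$.

Finally, let $\theta=\mu(u)$. Then $Q_\theta(A)=|\sum_iu_iA_i|^2$, so $|\ip{u^{\otimes a},A}|\le r^{a-1}Q_\theta(A)^{1/2}$ for $A$ of order $a$. Multiplying this bound for $A$ and $A'$ gives \eqref{eq:cone}.
\end{proof}

\section{Proof of Lemma \ref{lem:cum}}\label{app:cum}

Cumulants are defined by the formal power series $\log\E e^{\ip{\zeta,X}}=\sum_k\ip{\kappa_k(X),\zeta^{\otimes k}}/k!$. Inside expectations and cumulants, a polynomial map is evaluated at $Z$.

\medskip\noindent
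\textbf{Step 1: the tensor norm.} Splitting off one index shows that $\|A\|_*\le|A|\le\sqrt d\,\|A\|_*$. Symmetrizing over any set of indices does not increase $\|A\|_*$. Applying a matrix to one index multiplies it by at most the operator norm of the matrix. Moreover,
\begin{equation}\label{eq:merge}
\|A\otimes_lA'\|_*\le\|A\|_*\|A'\|_*\quad\text{if $l\ge1$ and each of $A,A'$ keeps an index.}
\end{equation}
To see this, split the remaining indices into two nonempty groups, called inputs and outputs. After exchanging the two names if necessary, $A$ has an input and $A'$ has an output. First apply $A$ as a map from its inputs to its outputs and the contracted indices. Then apply $A'$ as a map from the contracted indices and its own inputs to its outputs. Each map acts as the identity on the indices it does not touch. Their product is the matrix in question, and their norms are at most $\|A\|_*$ and $\|A'\|_*$.

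\medskip\noindent
\textbf{Step 2: a norm on polynomials.} A polynomial with values in tensors of order $k\ge1$ can be written uniquely as $U=\sum_jU^{(j)}\cdot H_j$, with $U^{(j)}$ of order $k+j$ and symmetric in its last $j$ indices. For $k=1$ we consider only $U^{(0)}=0$. Put
\[
\|U\|_R=\sum_jR^{k+j-2}\|U^{(j)}\|_*,\qquad\Gamma U=\sum_{j\ge1}U^{(j)}\cdot H_{j-1}.
\]
The identity map has $\|\mathrm{Id}\|_R=1$. The values of $\Gamma U$ have order $k+1$, and $\|\Gamma U\|_R\le\|U\|_R$. If $\deg U\le K^2$, then $\sqrt{j!}\le R^j$ for every degree $j$ that occurs, so \eqref{eq:H1} gives
\begin{equation}\label{eq:L1}
\E|U|\le\sqrt d\,R^{2-k}\|U\|_R .
\end{equation}

For a polynomial map $V:\R^d\to\R^d$ of mean zero, define
\[
(U\star V)_{\nu,n}=\sum_i(\Gamma U)_{\nu,i}\,\partial_iV_n ,
\]
where $\nu$ stands for the $k$ indices of $U$. Note that $U\star\mathrm{Id}=\Gamma U$. We claim that
\begin{equation}\label{eq:star}
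\|U\star V\|_R\le2K\|U\|_R\|V\|_R\qquad\text{if }\deg U\le K^2,\ \deg V<K .
\end{equation}
By \eqref{eq:H2} and \eqref{eq:H3}, the coefficients $U^{(a)}$ and $V^{(c)}$, with $a,c\ge1$, contribute
\[
c\sum_{l\ge0}l!\binom{a-1}l\binom{c-1}l\big(U^{(a)}\otimes_{l+1}V^{(c)}\big)\cdot H_{a+c-2-2l}.
\]
The indices $\nu$ and $n$ stay free, so \eqref{eq:merge} applies. The $l$th term has weight $R^{k+a+c-3-2l}$, which is $R^{-2l}$ times the product of the weights of $U^{(a)}$ and $V^{(c)}$. The total factor is therefore at most $c\exp(ac/R^2)\le Ke^{1/K}\le2K$. This proves \eqref{eq:star}.

\medskip\noindent
\textbf{Step 3: an expansion.} Let $\tau=1/(8K^3)$. Let $V,Y$ be polynomial maps of mean zero and degree less than $K$, with $\|V\|_R\le\tau$, and put $X=\mathrm{Id}+V$. Define
\[
U_1=Y,\qquad U_{k+1}=U_k\star X=\Gamma U_k+U_k\star V .
\]
For $k\le K+1$ we have $\deg U_k\le K-1+(k-1)(K-3)\le K^2$. Since $(1+2K\tau)^K\le2$, induction with \eqref{eq:star} gives
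\begin{equation}\label{eq:U}
\|U_k\|_R\le2\|Y\|_R,\qquad\|U_k-\Gamma^{k-1}Y\|_R\le4K^2\tau\|Y\|_R\qquad(k\le K+1).
\end{equation}
Let $G$ be smooth with derivatives of polynomial growth. By \eqref{eq:H2} and the chain rule,
\begin{equation}\label{eq:ibp}
\E\ip{U_k,\nabla^kG(X)}=\ip{\E U_k,\E\nabla^kG(X)}+\E\ip{U_{k+1},\nabla^{k+1}G(X)} .
\end{equation}
For $G(x)=\ip{\zeta,x}^n/n!$ this recursion terminates. Summing over $n$ gives an identity of formal power series,
\[
\E\big[\ip{\zeta,Y}e^{\ip{\zeta,X}}\big]=\Big(\sum_{k\ge1}\ip{\E U_k,\zeta^{\otimes k}}\Big)\E e^{\ip{\zeta,X}} .
\]
After division by $\E e^{\ip{\zeta,X}}$, the left side is the derivative of $\log\E e^{\ip{\zeta,X+aY}}$ at $a=0$. Therefore, with $\Sym$ denoting symmetrization,
\begin{equation}\label{eq:dk}
\Sym\E U_k=\frac1{k!}\,\frac{d}{da}\Big|_{a=0}\kappa_k(X+aY).
\end{equation}

\medskip\noindent
\textbf{Step 4: solving for the cumulants.} Let $\mathcal V$ be the space of maps $V=\sum_{k=2}^KV_k\cdot H_{k-1}$, with $V_k$ fully symmetric of order $k$. Identify $V$ with $(V_2,\dots,V_K)$, so that $\|V\|_R=\sum_kR^{k-2}\|V_k\|_*$. Define a polynomial map $\mathfrak c:\mathcal V\to\mathcal V$ by
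\[
\mathfrak c(V)=\Big(\frac{\kappa_k(\mathrm{Id}+V)-\kappa_k(\mathrm{Id})}{k!}\Big)_{k=2}^K .
\]
For $Y\in\mathcal V$ we have $\E\,\Gamma^{k-1}Y=Y_k$. So for $\|V\|_R\le\tau$, equations \eqref{eq:U} and \eqref{eq:dk} give
\[
\|D\mathfrak c(V)Y-Y\|_R\le4K^3\tau\|Y\|_R=\tfrac12\|Y\|_R .
\]
Let $b=(0,b_3,\dots,b_K)$. By hypothesis $\|b\|_R<\tau/4$. Since $\mathfrak c(0)=0$, the map
\begin{equation}\label{eq:iter}
V\mapsto V-\mathfrak c(V)+b
\end{equation}
is a $\frac12$-contraction from the ball of radius $\tau$ into the ball of radius $3\tau/4$. Its fixed point $V(b)$ satisfies $\mathfrak c(V(b))=b$, and $X=\mathrm{Id}+V(b)$ is the required map. By the inverse function theorem, $V(b)$ is also smooth in $b$, with derivative of norm at most $2$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{proof}
\emph{The noise is well defined.} Let $N=\|\theta_2\|_{\rm op}$, so that $N\le\sqrt2\|\theta\|$. Apply \eqref{eq:cone} to $A[B_s^{-1}]$ and $A'[B_s^{-1}]$, where $|A|=|A'|=1$. Since $B_s\succeq I$ and $\theta_k$ is symmetric, we get
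\[
\|\theta_k[B_s^{-1}]\|_*\le r^{k-2}\|B_s^{-1}\theta_2B_s^{-1}\|_{\rm op}\le r^{k-2}\min\{N,2/s\}\qquad(3\le k\le K).
\]
Put $b_k(s)=s\,\theta_k[B_s^{-1}]/k!$. We have $\sum_{k\ge3}(Rr)^{k-2}/k!\le Rr/4$, so \eqref{eq:par} gives $\|b(s)\|_R\le1/(40K^3)$. This holds however large $s$ and $\theta$ are. Thus $X_s=\mathrm{Id}+V(b(s))$ exists and is smooth in $s\ge0$.

Given $s$, the Gaussian vector $B_sZ'$ is distributed as a sum of independent Gaussians with covariances $B_s^2-I$ and $I$. So $\xi_\theta$ has the form required in Lemma~\ref{lem:taylor}.

\medskip
\emph{The velocity is bounded.} Let dots denote derivatives in $s$. The matrix $D_s=B_s^{-1}\dot B_s=B_s^{-2}\theta_2/4$ has norm at most $N/4$, and $\frac d{ds}B_s^{-1}=-D_sB_s^{-1}$. Hence
\[
\|\dot b(s)\|_R\le NRr/4+K(N/4)\|b(s)\|_R\le N/4 ,
\]
and so $\|\dot X_s\|_R\le N/2$. The map $Y_s=B_s^{-1}\frac d{ds}(B_sX_s)=\dot X_s+D_sX_s$ therefore satisfies $\|Y_s\|_R\le N$.

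\medskip
\emph{The loss along the path.} Let $h_s(u)=\E[f(\xi_\theta+u)\mid s]$ and $g_s=(\nabla^kh_s(0))_{k=1}^K$. Define
\[
F_s(x)=\E f(x+B_sZ'),\qquad G_s(x)=F_s(s\theta_1+B_sx).
\]
Then $h_s(u)=\E F_s(s\theta_1+B_sX_s+u)$, and
\begin{equation}\label{eq:hG}
\E\nabla^kG_s(X_s)=\big(\nabla^kh_s(0)\big)[B_s].
\end{equation}
The heat equation gives $\partial_sF_s=\frac14\ip{\theta_2,\nabla^2F_s}$. All derivatives of $F_s$ are bounded, so $J(s)=h_s(0)$ satisfies
\begin{equation}\label{eq:J}
J'(s)=\ip{\theta_1,\nabla h_s(0)}+\tfrac14\ip{\theta_2,\nabla^2h_s(0)}+\E\ip{Y_s,\nabla G_s(X_s)} .
\end{equation}
Expand the last term by \eqref{eq:ibp}, with $X=X_s$ and $Y=Y_s$. By \eqref{eq:dk}, \eqref{eq:hG} and the multilinearity of cumulants, it equals
\[
\sum_{k=1}^K\frac1{k!}\Big\langle\frac d{ds}\kappa_k(B_sX_s),\nabla^kh_s(0)\Big\rangle+\mathrm{Rem}(s),\qquad
\mathrm{Rem}(s)=\E\ip{U_{K+1},\nabla^{K+1}G_s(X_s)} .
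\]
By construction, $B_sX_s$ has mean $0$, covariance $I+s\theta_2/2$, and $k$th cumulant $s\theta_k$ for $3\le k\le K$. Substituting in \eqref{eq:J} gives
\[
J'(s)=\ip{\theta,g_s}+\mathrm{Rem}(s).
\]

The function $G_s$ is the standard Gaussian smoothing of $z\mapsto f(s\theta_1+B_sz)$. By Lemma~\ref{lem:taylor}, $|\nabla^{K+1}G_s|\le\sqrt{(K+1)!}\le R^{(K+1)/4}$ everywhere. Combining this with \eqref{eq:L1} and \eqref{eq:U}, and using $K\ge5$,
\[
|\mathrm{Rem}(s)|\le2N\sqrt d\,R^{1-K+(K+1)/4}\le2N\sqrt d\,R^{-K/2}\le\tfrac34\eps\|\theta\| .
\]

\medskip
\emph{Averaging over $s$.} Both $J$ and $J'$ are bounded, so integration by parts against $e^{-s}$ gives $\E J(s)-J(0)=\E J'(s)$. Here $\E J(s)=h(0)$, $J(0)=\E f(Z+Z')=f^\sigma(0)$ and $\E g_s=g$. Therefore
\begin{equation}\label{eq:ideal}
|h(0)-f^\sigma(0)-\ip{\theta,g}|\le\tfrac34\eps\|\theta\| ,
\end{equation}
which implies \eqref{eq:key}.
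\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
The running time is treated in Section~\ref{app:comp}. We begin in the units of Section~\ref{sec:alg}.

\medskip
\emph{The state stays small.} We have $|e_t|\le2$ and $\|g_t\|\le1$, so $\E_t\|\hat v_t\|^2\le6$. Apply \eqref{eq:key} to $f_t(y_t+\cdot)$. With $q_t=(\lambda,\phi)$ and $\theta=\phi/(1+\lambda)$,
\[
\ip{q_t,v_t}=(1+\lambda)\big(e_t-\ip{\theta,g_t}\big)-e_t\le2+\eps+\sqrt2\,\eps\|q_t\| .
\]
We show by induction that $\E\|q_t\|^2\le11W$. For $z_t=(1-1/W)q_t+\hat v_t$, the induction hypothesis and \eqref{eq:par} give
\[
\E\|z_t\|^2\le(1-1/W)\,11W+4+2\eps+2\eps\sqrt{22W}+6\le11W-0.4 .
\]
Projection onto a closed convex cone does not increase the norm. The tolerance in line~4 adds at most $2\sqrt{11}/100+10^{-4}<0.4$ to the second moment, which completes the induction.

\medskip
\emph{Summing over a window.} By Moreau's decomposition, $z_t=q_{t+1}+\Delta_t+n_t$, where $\|\Delta_t\|\le1/(100\sqrt W)$ and $\ip{p,n_t}\le0$ for all $p\in\mathcal C$. Hence
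\[
v_t=(q_{t+1}-q_t)+q_t/W+(v_t-\hat v_t)+\Delta_t+n_t .
\]
Let $S_t$ be the result of applying $W\mathcal A_t$ to the first four terms. After summation by parts, the first term gives a combination of states whose coefficients have absolute sum at most $2$. For the second term that sum is at most $1$. The third gives a sum of martingale differences, with second moment at most $\sum_{i<w}\alpha^{2i}\le W$. Thus $(\E\|S_t\|^2)^{1/2}\le(3\sqrt{11}+1.01)\sqrt W\le11\sqrt W$, and
\begin{equation}\label{eq:window}
\ip{p,\mathcal A_t[v_s]}\le\|p\|\,\|S_t\|/W\qquad\text{for all }p\in\mathcal C\text{ simultaneously.}
\end{equation}

\medskip
\emph{Part (a).} The choice $p=(1,0)$ in \eqref{eq:window} gives $EX_t\le\|S_t\|/W$. The choices $p=(0,\mu(u))$, together with Lemma~\ref{lem:taylor}, give $SR_t\le\sqrt2\,r\|S_t\|/W+r^{K+1}$. Now $\sqrt2\,r=2/\Lambda$ and $r^{K+1}\le rR^{-K}\le1/(\Lambda\sqrt W)$. Restoring the factor $M$ proves (a). From here on we use the original units.

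\medskip
\emph{Part (b).} Let $\Xi(u)=\mathcal A_t[f_s(x_s)-f_s(x_s+u)-h_s(0)+h_s(u)]$. Then $\Xi(0)=0$ and $\widehat{SR}_t\le SR_t+\sup_{|u|\le\delta}\Xi(u)$. By Azuma's inequality, $\Xi(u)-\Xi(u')$ is sub-Gaussian with parameter $2L|u-u'|/\sqrt W$. Dudley's entropy bound on the ball, in its tail form \cite[\S8.1]{Ve}, bounds the $L^2$ norm of the supremum by $CL\delta\sqrt{d/W}$.

\medskip
\emph{Part (c).} Smoothness gives $f_s^\sigma(y)\le f_s(y)+d\beta\sigma^2/2$. The martingale average $\mathcal A_t[f_s(x_s)-h_s(0)]$ has $L^2$ norm at most $M/\sqrt W$. With (a), this bounds the price.

The cone $\mathcal K$ contains $(a,0,\dots,0)$ for every $a\in\R^d$. So \eqref{eq:window} bounds the $L^2$ norm of $\mathcal A_t[\nabla h_s(0)]$ by $11\sqrt2M/(\sigma\sqrt W)$. Since $\nabla h_s(0)=\E_s\nabla f_s(x_s)$, passing to $\mathcal A_t[\nabla f_s(x_s)]$ adds at most $L/\sqrt W$. Squaring and summing over $t$ finishes the proof.
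\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{The loss.} Put $a=\beta/512$, $b=\beta\delta^2/64$ and $m=4\rho$, so that $b\le m/256$. Let $\chi$ be the piecewise quadratic ramp that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, with $0\le\chi'\le4$ and $|\chi''|\le16$. Let $\Psi(z)=z$ for $z\le m$, and let $\Psi'$ decrease linearly from $1$ to $0$ on $[m,2m]$ and vanish afterwards. For a unit vector $v$ define
\[
\psi_v(x)=a|x|^2-b\,\chi(\ip{v,x}/\delta),\qquad f_v=\Psi\circ\psi_v,\qquad f_0(x)=\Psi(a|x|^2).
\]
Then $f_v(0)=0$ and $|f_v|\le3m/2=6\rho$. Where $\psi_v\le2m$ we have $a|x|^2\le3m$, and so
\[
|\nabla\psi_v|^2\le8a^2|x|^2+32b^2/\delta^2\le25\beta m/512\le\beta\rho .
\]
Elsewhere $\nabla f_v=0$. This gives the Lipschitz bound. The gradient of $f_v$ is locally Lipschitz, and almost everywhere
\[
\|\nabla^2f_v\|_{\rm op}\le2a+16b/\delta^2+25\beta/512\le\beta .
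\]

\emph{The direction stays hidden.} Call $x$ \emph{revealing} if $a|x|^2\le3m$ and $|\ip{v,x}|\ge\delta/4$. The functions $f_v$ and $f_0$ agree in a neighborhood of every other point. Let $v$ be uniform on the sphere. The bound $\Pr(|\ip{v,x}|\ge z|x|)\le2e^{-dz^2/2}$ and the identity $3m/a=6144\rho/\beta$ show that a fixed point is revealing with probability at most $2\exp(-d\beta\delta^2/(196608\rho))$.

Run the learner on $f_0$. Its points are independent of $v$, so with probability at least $0.99$ none of them is revealing. On that event its run on $f_v$ is the same. By averaging, there is a fixed $v$ for which the event has probability at least $0.99$. Take $f=f_v$.

\medskip
\emph{The shift $\delta v$ helps.} Let $x$ be a point that is not revealing, so that $f(x)=f_0(x)\ge0$. If $a|x|^2>3m$, then $f(x)$ is the maximum value of $f$. Otherwise $|\ip{v,x}|<\delta/4$, and
\[
\psi_v(x+\delta v)\le a|x|^2+\tfrac32a\delta^2-b=\psi_v(x)-\tfrac{13}{16}b .
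\]
In both cases $f(x)-f(x+\delta v)\ge0$. If $a|x|^2\le m$, this difference is at least $13b/16$. If $a|x|^2>m$, then $f(x)\ge4\rho$.

Consequently, when $t\ge w$ and $P_t\le2\rho$, the rounds with $a|x_s|^2\le m$ carry at least half of the weight of the window. Then $\widehat{SR}_t\ge13b/32\ge\beta\delta^2/160$.
\end{proof}

\section{Computational Details}\label{app:comp}

We show that each line of Algorithm~\ref{alg} takes expected time $(dR)^{O(K)}$. This gives the time claimed in Theorem~\ref{thm:upper}, since $K\le5+\log(6400\,dW)/\log R$ and $\log R\ge\frac14\log\Lambda$.

\medskip\noindent
\textbf{Evaluating $\mathfrak c$.} Let $V\in\mathcal V$ with $\|V\|_R\le\tau$. Every slice of $V_k$ satisfies $|(V_k)_i|\le\|V_k\|_*$. By \eqref{eq:H1}, each coordinate of $Z+V(Z)$ therefore has $L^{2K}$ norm at most
\[
\sqrt{2K}+\sum_k(\sqrt2K)^{k-1}\|V_k\|_*\le2K .
\]
So every monomial of degree at most $K$ in these coordinates has second moment at most $(2K)^{2K}$. An entry of a cumulant of order at most $K$ is a sum of at most $K^K$ products of moments, each of total degree at most $K$ and with coefficient at most $K!$ in absolute value. Estimate the moments by sample means. By Chebyshev's inequality and a union bound, for any $\gamma\in(0,1)$ we obtain $\mathfrak c(V)$ within $\gamma$ in $\|\cdot\|_R$, with probability at least $1-\gamma$, in time $(dR)^{O(K)}\gamma^{-3}$.

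\medskip\noindent
\textbf{Sampling the noise.} Let $\eps'=\eps/(4\sqrt{d(K+1)})=R^{-K/2}/\sqrt{K+1}$. Given $s$, run $n$ steps of \eqref{eq:iter} from $V=0$ with $b=b(s)$, using these estimates. Return $0$ if an iterate leaves the ball of radius $\tau$. If $\gamma\le\tau/4$ and all estimates are accurate, the iterates stay in the ball and the final error is at most $2^{-n}\tau+2\gamma$. The output $\hat V$ therefore satisfies
\[
\E\|\hat V-V(b(s))\|_R\le2^{-n}\tau+2\gamma+2n\gamma\tau\le\eps'
\]
for suitable $n=O(K\log R)$ and $\gamma=R^{-O(K)}$. The sampler uses $\mathrm{Id}+\hat V$ in place of $X_s$ in \eqref{eq:noise}, with fresh $Z$ and $Z'$. It generates $B_sZ'$ as a sum of two independent Gaussians, so its output has the form $\xi'+Z''$ with $Z''$ known.

We check that \eqref{eq:key} still holds. By Lemma~\ref{lem:taylor} and the mean value inequality,
\[
\sum_{k=0}^K|\nabla^kG_s(x)-\nabla^kG_s(x')|^2/k!\le(K+1)|x-x'|^2 .
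\]
By \eqref{eq:L1}, the replacement moves $X_s(Z)$ by at most $\sqrt d\,\eps'$ in expectation. By \eqref{eq:hG} and $B_s\succeq I$, it moves each of $h(0)$ and $g$ by at most $\sqrt{d(K+1)}\,\eps'=\eps/4$. Adding these errors to \eqref{eq:ideal} gives \eqref{eq:key}.

\medskip\noindent
\textbf{Estimating $v_t$.} For an independent output $\xi=\xi'+Z''$ of the sampler and a fresh $Z$, consider
\[
\Big(f_t(y_t+\xi)-f_t(y_t+\sigma Z),\ -f_t(y_t+\xi)\,\big(H_k(Z'')\big)_{k=1}^K\Big).
\]
By Section~\ref{app:taylor} its mean is $v_t$. Each entry of $H_k(Z'')$ has second moment at most $k!$, so the second moment of this vector is at most $4+Kd^K$. The average of $4+Kd^K$ independent copies serves as $\hat v_t$.

\medskip\noindent
\textbf{Projecting.} The matrix inequalities that define $\mathcal C$ have size at most $2d^K$, so eigenvectors give a separation oracle. The cone contains the ball of radius $r^K/K!$ around $(1,(0,I,0,\dots,0))$. The ellipsoid method therefore finds $q\in\mathcal C$ for which $\|q-z_t\|^2$ is within $10^{-4}/W$ of its minimum, in time polynomial in $d^K$, $K$ and $\log(\Lambda W(2+\|z_t\|))$. Such a point is within $1/(100\sqrt W)$ of the projection. Since $\E\|z_t\|^2\le11W$, the expected time is as claimed. \qed

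\begin{thebibliography}{99}\small
\bibitem{Ah} M.~\c{S}. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.
\bibitem{AG} A.~Anandkumar and R.~Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. \emph{COLT}, 2016.
\bibitem{AJT} A.~N. Angelopoulos, M.~I. Jordan and R.~J. Tibshirani. Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330, 2025.
\bibitem{ADF} S.~Aydore, L.~Dicker and D.~Foster. A local regret in nonconvex online learning. arXiv:1811.05095, 2018.
\bibitem{AZF} S.~Aydore, T.~Zhu and D.~Foster. Dynamic local regret for non-convex online forecasting. \emph{NeurIPS}, 2019. arXiv:1910.07927.
\bibitem{Bl} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem{Cai} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei and W.~Zheng. On tractable $\Phi$-equilibria in non-concave games. arXiv:2403.08171, 2024.
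\bibitem{CF} E.~A. Cornish and R.~A. Fisher. Moments and cumulants in the specification of distributions. \emph{Rev. Inst. Int. Statist.}, 5, 1938.
\bibitem{Da} A.~M. Davie. Polynomial perturbations of normal distributions. Preprint, University of Edinburgh.
\bibitem{DNY} Y.~Deng, A.~R. Nahmod and H.~Yue. Random tensors, propagation of randomness, and nonlinear dispersive equations. \emph{Invent. Math.}, 228, 2022.
\bibitem{FH} D.~P. Foster and S.~Hart. ``Calibeating'': beating forecasters at their own game. \emph{Theoretical Economics}, 18, 2023.
\bibitem{FV} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85, 1998.
\bibitem{GGM} G.~J. Gordon, A.~Greenwald and C.~Marks. No-regret learning in convex games. \emph{ICML}, 2008.
\bibitem{HSZ} E.~Hazan, K.~Singh and C.~Zhang. Efficient regret minimization in non-convex games. \emph{ICML}, 2017.
\bibitem{La} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
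\bibitem{LHJT} B.~W. Lee, N.~Haghtalab, M.~I. Jordan and R.~J. Tibshirani. Blackwell approachability and gradient equilibrium are equivalent. \emph{COLT}, 2026. arXiv:2606.27315.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NP} I.~Nourdin and G.~Peccati. Cumulants on the Wiener space. \emph{J. Funct. Anal.}, 258, 2010.
\bibitem{NPbook} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{RZT} J.~V. Romano, M.~Zaffran and R.~J. Tibshirani. Momentum smooths the path to gradient equilibrium. arXiv:2611.40286, 2026.
\bibitem{SL} G.~Stoltz and G.~Lugosi. Learning correlated equilibria in games with compact sets of strategies. \emph{Games Econ. Behav.}, 59, 2007.
\bibitem{Ta} O.~Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.
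\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZC} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.
\end{thebibliography}

\end{document}
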